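# Efficient quantile regression for longitudinal data with an unknown copula

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much precision quantile regression can gain from the dependence between repeated measurements. The setting has $N$ independent subjects with $n$ measurements each, bounded covariates, a smooth linear quantile model holding at every level, and a smooth but unknown within-subject copula. We derive the semiparametric efficiency bound, both when the copula may vary with the covariates and when it is common to all subjects. A non-iterative estimator attains the bound as $N\to\infty$ with $n$ fixed, and its covariance matrix is estimated consistently. Under a common copula, the bound can be an arbitrarily small fraction of the variance of the best working correlation estimator. This happens even for subject-level covariates, for which an exchangeable working correlation gains nothing. For such covariates, in a location model with dependence generated by one smooth monotone latent variable, the bound for the slopes is of order $1/n$ unless a monotone transformation of the errors follows a random intercept model. In that case its limit is determined by the Fisher information of the intercept.

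*Keywords:* Copula; Design effect; Induced smoothing; Semiparametric efficiency; Subject-level covariates

## 1. Introduction

Repeated measurements on a subject are dependent, and a long line of work has tried to use this dependence to sharpen regression quantiles (Koenker and Bassett, 1978). The independence working model (Chen et al., 2004) ignores it. Jung (1996) weighted the residual signs by their inverse covariance matrix and by the error densities. His weights are optimal when only one conditional quantile is restricted (Chamberlain, 1987). Fu and Wang (2012) combined between- and within-subject estimating functions and obtained standard errors by the induced smoothing of Brown and Wang (2005). Leng and Zhang (2014) and Lu and Fan (2015) treated other correlation structures. These estimators are asymptotically linear in the signs at one level, so none improves on Jung's variance. Fu and Wang also observed that, in a balanced design with subject-level covariates, an exchangeable working correlation returns the independence estimator. This case includes the comparison of treatment arms.

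Efficiency theory beyond a single level has required independence or a parametric component. For independent data, Chen et al. (2017) constructed an efficient estimator when finitely many quantiles are linear. Wang et al. (2019) fitted longitudinal quantile regression with a parametric copula. Chen et al. (2006) obtained efficient estimators for a parametric copula with unknown margins, and Medovikov et al. (2024) for parametric margins with an unknown copula.

Here both the coefficient function and the copula are nonparametric. We assume a fixed number of measurements per subject, linearity at all levels, and the boundedness and smoothness conditions A1–A3 of the Appendix. We obtain the efficiency bound and an estimator that attains it. To our knowledge, neither was previously available for this model. We then evaluate the bound when the copula does not depend on the covariates. It is governed by the Fisher information of the copula, which sign correlations do not determine, and the absence of a gain for subject-level covariates no longer holds.

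Section 2 describes the models and the bound, and Section 3 gives the estimator. Section 4 compares the bound with working correlation methods in three designs. Section 5 studies the bound for large clusters. Section 6 discusses limitations, and the Appendix contains the proofs.

## 2. Quantile regression models

### 2.1. Two models for the dependence

The $N$ subjects are independent and identically distributed, and we omit the subject index. A subject has responses $y_1,\dots,y_n$ and an $n\times p$ covariate matrix $X=(x_1,\dots,x_n)^T$. The conditional $u$th quantile of $y_k$ given $X$ is $x_k^T\beta(u)$ for every $u\in(0,1)$. Thus

$$y_k=x_k^T\beta(U_k),\qquad k=1,\dots,n,\tag{1}$$

where each rank $U_k$ is uniform given $X$. The target is $\beta(\tau)$ for a fixed $\tau\in(0,1)$. Let $c$ be the conditional density of $U=(U_1,\dots,U_n)$ given $X$, that is, the copula density.

*Model 1.* The copula is unknown and may depend on $X$ in any way.

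*Model 2.* The copula is unknown and does not depend on $X$.

Model 2 imposes no correlation structure. It contains the location and location–scale models in which the errors have a common marginal law and the error vector is independent of $X$. It also covers randomized trials in which treatment acts by an increasing transformation of the response, as in Doksum (1974).

Conditions A1–A3 concern only the true distribution. They require bounded covariates of full rank, a twice differentiable $\beta(\cdot)$ with regular tails, and a bound on the Fisher information of the copula.

### 2.2. Weighted estimating functions

Let $S_k(u)=u-I(U_k\le u)$ and $S(u)=(S_1(u),\dots,S_n(u))^T$. Let $q(x,u)=x^T\beta'(u)$, the reciprocal of the conditional density at the $u$th quantile, and $\Lambda=\mathrm{diag}\{1/q(x_k,\tau)\}$. Estimating equations that weight the signs by a bounded $p\times n$ matrix $W(X)$ lead to the influence function

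$$\{E(W\Lambda X)\}^{-1}W(X)S(\tau).\tag{2}$$

The combined estimator of Fu and Wang (2012) is of this type. When $V=\mathrm{cov}\{S(\tau)\mid X\}$ has a bounded inverse, the best choice is Jung's, $W=X^T\Lambda V^{-1}$. The independence estimator at level $u$ has influence function

$$\psi_u=D(u)^{-1}\sum_kx_kS_k(u),\qquad D(u)=E\sum_k\frac{x_kx_k^T}{q(x_k,u)}.$$

### 2.3. The efficiency bound

Let $\mathbb H$ be the space of absolutely continuous functions on $[0,1]$ with $g(0)=g(1)=0$ and $\|g\|_{\mathbb H}^2=\int g'^2<\infty$. Moving each rank $U_k$ infinitesimally in a direction $g_k(U_k)$, with $g_k\in\mathbb H$, has score

$$\mathcal L(g_1,\dots,g_n)=-\sum_k\{g_k'(U_k)+g_k(U_k)\,\partial_k\log c(U)\}.$$

Fix a covariate value $x_0$, and put $q_0(u)=q(x_0,u)$ and $\mathcal D=\{q_0\eta:\eta\in\mathbb H^p\}$. The score for moving $\beta$ in a direction $h\in\mathcal D$ is

$$s_h=\mathcal L(g_1,\dots,g_n),\qquad g_k(u)=x_k^Th(u)/q(x_k,u).$$

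Let $\mathcal H_1$ be the closed span in $L^2$ of the variables $a(X)S_k(u)$. Under Model 2, let $\mathcal H_2$ be the closed span of $\mathcal H_1$ and the products $\{a(X)-Ea\}\{b(U)-Eb\}$. Here $a$ and $b$ are bounded. Let $\Pi_r$ be the orthogonal projection onto $\mathcal H_r$, and define the matrix $\Sigma_r$ by

$$\lambda^T\Sigma_r\lambda=\sup_{0\ne h\in\mathcal D}\frac{\{\lambda^Th(\tau)\}^2}{E(\Pi_rs_h)^2},\qquad\lambda\in\mathbb R^p,\quad r=1,2.\tag{3}$$

Regularity of an estimator is understood with respect to the following paths. The coefficient function is $\beta+th$, with $h$ smooth and compactly supported. The law of $(X,U)$ follows any path in the model that is dominated by $P_X\otimes du$ and differentiable in quadratic mean.

**Theorem 1.** *Suppose Model $r$ and A1–A3 hold, with $n$ fixed. For every regular estimator $\tilde\beta$, the limit law of $\sqrt N\{\tilde\beta-\beta(\tau)\}$ is the convolution of $N(0,\Sigma_r)$ with another distribution. Every influence function (2) has covariance at least $\Sigma_1$, and under Model 2, $\Sigma_2\preceq\Sigma_1$.*

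## 3. Parameter and covariance matrix estimation

We correct the independence estimator by regressing it on statistics that the model forces to have mean zero. Reaching a bound through a growing list of moments goes back to Chamberlain (1987), and Poirier (2017) used the idea for independence restrictions with a finite-dimensional parameter.

Let $L$ be a power of two with $L\to\infty$ and $L=O(\log N)$. Put $\mathcal G=\{1/L,\dots,(L-1)/L\}\cup\{\tau\}$ and $\theta=(\theta_u)_{u\in\mathcal G}$, where $\theta_u\in\mathbb R^p$. Let $a_1,a_2,\dots$ be functions bounded by one whose span is dense in $L^2(P_X)$, such as sines and cosines with rational frequencies. A bar or $\mathbb P_N$ denotes an average over subjects.

For Model 1, the vector $m(\theta)$ lists

$$a_j(X)\{u-I(y_k\le x_k^T\theta_u)\},\qquad j\le L,\ k\le n,\ u\in\mathcal G.$$

For Model 2 it also lists

$$\{a_j(X)-\bar a_j\}\{J_t(\theta)-\bar J_t(\theta)\},\qquad J_t(\theta)=\prod_kI(y_k\le x_k^T\theta_{t_k}),\quad j\le L,\ t\in\mathcal G^n.$$

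Write $\ell_u(\theta_u)=\sum_kx_k\{u-I(y_k\le x_k^T\theta_u)\}$.

*Step 1.* For each $u\in\mathcal G$, compute the ordinary regression quantile $\hat\theta_u$ from all $Nn$ observations.

*Step 2.* Estimate derivatives by induced smoothing with covariance $N^{-1}I$. With $Z$ standard normal of the appropriate dimension, put

$$\hat G=(\hat G_u)_{u\in\mathcal G}=\sqrt N\,E_Z\{\bar m(\hat\theta+Z/\sqrt N)Z^T\},\qquad \hat D_u=-\sqrt N\,E_Z\{\bar\ell_u(\hat\theta_u+Z/\sqrt N)Z^T\}.$$

*Step 3.* For each subject, form $\hat\psi_u=\hat D_u^{-1}\ell_u(\hat\theta_u)$ and $\hat m=m(\hat\theta)+\sum_u\hat G_u\hat\psi_u$.

*Step 4.* Compute $\hat B=\mathbb P_N(\hat\psi_\tau\hat m^T)\{\mathbb P_N(\hat m\hat m^T)+L^{-1}I\}^{-1}$, and report

$$\hat\beta=\hat\theta_\tau-\hat B\,\bar m(\hat\theta),\qquad\hat\Sigma=\mathbb P_N\{(\hat\psi_\tau-\hat B\hat m)(\hat\psi_\tau-\hat B\hat m)^T\}.$$

**Theorem 2.** *Suppose Model $r$ and A1–A3 hold, with $n$ fixed. Then $\hat\beta$ is regular, $\sqrt N\{\hat\beta-\beta(\tau)\}\to N(0,\Sigma_r)$ in distribution, and $\hat\Sigma\to\Sigma_r$ in probability.*

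Theorems 1 and 2 show that (3) is exact. Although the bound involves derivatives of the copula density, the procedure never estimates that density. Its only optimization problems are the linear programs of Step 1.

## 4. Efficiency comparisons

Throughout this section the true distribution satisfies Model 2 and A1–A3. Further assumptions describe the distribution at which the bound is evaluated, and the estimator does not use them. By a *location model* we mean that $x_k=(1,z_k^T)^T$ and only the intercept depends on $u$, so that $q(x,u)=q_0(u)$.

### 4.1. Covariates that vary within subjects

Let $\bar I(u)=n^{-1}\sum_kE\{(\partial_k\log c)^2\mid U_k=u\}$, and define

$$\omega(\tau)=\sup_{0\neq g\in\mathbb H}\frac{g(\tau)^2}{\int(g'^2+\bar Ig^2)}.$$

This is the diagonal of the Green function of $-d^2/du^2+\bar I(u)$.

**Theorem 3.** *Consider a location model in which $z_1,\dots,z_n$ are uncorrelated, with mean zero and common covariance $\Sigma_z$. The slope block of $\Sigma_2$ is $\omega(\tau)q_0(\tau)^2(n\Sigma_z)^{-1}$. Unless the ranks are independent, $\omega(\tau)<\tau(1-\tau)$ for every $\tau$.*

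The independence estimator has $\tau(1-\tau)$ in place of $\omega(\tau)$. The gain does not require correlation. For an integer $\nu\ge1$, take $n=3$ and $c=1+\frac12\prod_k\cos(2\pi\nu u_k)$. The ranks are pairwise independent, so Jung's estimator is the independence estimator. However, $\bar I(u)\ge\nu^2\sin^2(2\pi\nu u)$, and rescaling a period that contains $\tau$ gives $\omega(\tau)=O(1/\nu)$.

### 4.2. Subject-level covariates

Let $x_k=x$ for all $k$, and let the copula be exchangeable, with sign correlation $\gamma$ at level $\tau$. Write $\mathcal L_ng=\mathcal L(g,\dots,g)$, and define

$$\Omega=E\frac{xx^T}{q(x,\tau)^2},\qquad d_n(\tau)=\tau(1-\tau)\frac{1+(n-1)\gamma}{n},\qquad\kappa_n(\tau)=\sup_{0\ne g\in\mathbb H}\frac{g(\tau)^2}{E(\mathcal L_ng)^2}.$$

The factor $1+(n-1)\gamma$ is the usual design effect.

**Theorem 4.** *In this setting, suppose that the space of functions $\{x\mapsto x^Tb/q(x,u):b\in\mathbb R^p\}$ does not depend on $u$. This holds in location–scale models and whenever $x$ takes exactly $p$ values. Then, with all quantities evaluated at $\tau$,*

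$$\Sigma_1=d_n\Omega^{-1},\qquad\Sigma_2=d_n\,\beta'\beta'^T+\kappa_n\,(\Omega^{-1}-\beta'\beta'^T).\tag{4}$$

*If the copula were known, the bound would be $\kappa_n\Omega^{-1}$. If $c$ is positive, continuously differentiable and not identically one, then $\kappa_n<d_n$ on a nonempty open set of levels.*

The matrix $d_n\Omega^{-1}$ is Jung's covariance. In this design the limitation noticed by Fu and Wang is therefore unavoidable in Model 1, but not in Model 2. For a contrast with $\lambda^T\beta'(\tau)=0$, such as a slope in a location model, $\kappa_n$ replaces $d_n$ entirely, and not knowing the copula costs nothing.

### 4.3. Normal errors

Consider a location model with errors $\epsilon\sim N(0,R)$, where $R$ is any nonsingular correlation matrix. Let $H_j$ be the orthonormal Hermite polynomials, $\xi=\Phi^{-1}(\tau)$ and $v_\tau=\tau(1-\tau)/\phi(\xi)^2$. With $\circ$ denoting entrywise products and powers, and $R^{\circ0}$ the matrix of ones, put

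$$M_j=(j+1)\{R^{\circ(j+1)}\}^{-1},\qquad M_j^*=jI+R^{-1}\circ R^{\circ j}.$$

**Theorem 5.** *For this model, with $X_0=EX$ and $X_1=X-EX$,*

$$\Sigma_1=\sum_{j\ge0}H_j(\xi)^2\{E(X^TM_jX)\}^{-1},\qquad\Sigma_2=\sum_{j\ge0}H_j(\xi)^2\{X_0^TM_jX_0+E(X_1^TM_j^*X_1)\}^{-1}.$$

*If the matrix $X_z=(z_1,\dots,z_n)^T$ has mean zero, the slope block of $\Sigma_2$ is at most*

$$\{E(X_z^TR^{-1}X_z)\}^{-1}+(v_\tau-1)\{E(X_z^TX_z)\}^{-1}.\tag{5}$$

In both series the term $j=0$ is the covariance of generalized least squares with $R$ known. By (5), the extra variance paid for estimating a quantile slope is never larger than it would be with independent observations.

For a standardized subject-level covariate and exchangeable correlation $\rho>0$, expression (5) equals $\{v_\tau+(n-1)\rho\}/n$. Jung's variance has $\rho$ replaced by

$$\int_0^\rho(1-s^2)^{-1/2}\exp\{\xi^2s/(1+s)\}\,ds.$$

At $\rho=0.7$, the limiting variance ratios as $n\to\infty$ are about 1.1, 1.7 and 5.2 for $\tau=0.5$, $0.9$ and $0.99$.

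## 5. Many measurements per subject

When $\gamma>0$, $d_n$ tends to $\tau(1-\tau)\gamma>0$, so further measurements eventually add nothing to a working correlation analysis. We now ask when this is also true of $\kappa_n$.

In a *one-factor model*, the ranks are independent given a scalar $\alpha$, with common distribution function $F(u\mid\alpha)$. We call it a *transformed random intercept model* if

$$F(u\mid\alpha)=F_e\{A(u)-\mu(\alpha)\},\tag{6}$$

where $A:(0,1)\to\mathbb R$ and $F_e:\mathbb R\to(0,1)$ are onto, and $A$, $F_e$ and $\mu$ are $C^2$ with positive derivatives. This says that $A(U_k)=\mu(\alpha)+e_k$, with the $e_k$ independent of one another and of $\alpha$.

**Theorem 6.** *Let $U_1,U_2,\dots$ be an exchangeable sequence of uniform variables.*

*(a) If every initial segment satisfies A3, then $\kappa_n(\tau)$ decreases to $\sup_{g\ne0}g(\tau)^2/\mathcal J(g)$, where $\mathcal J(g)=\sup_nE(\mathcal L_ng)^2$. The limit is positive exactly when some $g\in\mathbb H$ has $g(\tau)\ne0$ and $\mathcal J(g)<\infty$.*

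*(b) In a one-factor model that satisfies the smoothness and monotonicity condition A4 and is not of the form (6), $\kappa_n(\tau)\asymp1/n$ for every $\tau$.*

*(c) Under A4 and (6), $\kappa_n(\tau)\to1/\{A'(\tau)^2I_\mu\}$, where $I_\mu\in(0,\infty]$ is the Fisher information for location of $\mu(\alpha)$.*

In case (b), the slopes of a location model have a bounded design effect, while that of every estimator (2) grows linearly in $n$. An example is $F(u\mid\alpha)=u-\alpha u(1-u)$ with $\alpha$ uniform on $(-1/2,1/2)$, where each subject mixes two fixed distributions in its own proportion. Here $\partial_\alpha F/\partial_uF$ is not a product of functions of $u$ and $\alpha$, so (6) fails.

The mechanism is as follows. The fractions of a subject's measurements below two thresholds lie within $O(n^{-1/2})$ of a curve traced out by $\alpha$. Variation between subjects moves points along this curve. Misplacing the thresholds in one treatment arm moves the curve itself, which can be detected against within-subject noise alone. The exception is (6), where a common shift slides the curve along itself.

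In case (c), if the errors themselves are $\mu(\alpha)+e_k$, the slope bound tends to $\{I_\mu\,\mathrm{cov}(z)\}^{-1}$ at every level. This is the bound for a linear regression with errors $\mu(\alpha)$ of known distribution.

## 6. Discussion

A working correlation uses the second moments of the signs at one level. Theorems 1 and 2 identify and recover all the remaining information under (1). Some comes from other levels, and under Model 2 some comes from joint sign patterns.

The results have several limitations. The estimator for Model 2 relies on the common copula, and no consistency is claimed when that assumption fails. Cluster sizes are equal. The number of moments under Model 2 grows like $L^{n+1}$, and finite-sample performance has not been studied. Finally, Theorem 6 concerns the bound, so $N\to\infty$ before $n\to\infty$.

## Appendix

We use the following conditions, in which $K$ is a finite constant.

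**A1.** The rows of $X$ lie in a compact set $\mathcal X$, and $E(X^TX)$ is positive definite.

**A2.** $\beta$ is $C^2$ on $(0,1)$. For all $x,\tilde x\in\mathcal X$ and all $u$,
$$0<q(x,u)\le Kq(\tilde x,u),\qquad|\partial_u\log q(x,u)|\le K/\{u(1-u)\}.$$

**A3.** Given $X$, $\sqrt c$ has weak first derivatives on $(0,1)^n$, and almost everywhere
$$E\{(\partial_k\log c)^2\mid X,U_k=u\}=4\int(\partial_k\sqrt c)^2du_{-k}\le K/\{u(1-u)\}^2.$$

**A4** (Theorem 6(b) and (c) only). $\alpha$ has a positive density on an open interval $O$, and $F$ is $C^2$ on $(0,1)\times O$. Moreover $f=\partial_uF>0$, $\partial_\alpha F<0$ and $E\{(\partial_uf)^2/f\}\le K/\{u(1-u)\}^2$.

The last part of A2 is the condition of Csörgő and Révész (1978). It allows normal, $t$ and chi-squared errors. A nonsingular Gaussian copula satisfies A3, because the conditional expectation equals $\{(R^{-1})_{kk}-1\}/\phi\{\Phi^{-1}(u)\}^2$.

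Below, $C$ is a generic constant, and the norm of a scalar random variable is its $L^2$ norm. Smooth compactly supported functions are dense in $\mathbb H$, and for $g\in\mathbb H$,

$$g(u)^2\le u(1-u)\|g\|_{\mathbb H}^2,\qquad\int\frac{g(u)^2}{\{u(1-u)\}^2}du\le16\|g\|_{\mathbb H}^2.\tag{A.1}$$

The second inequality is Hardy's. Call a matrix function a *multiplier* if it is bounded and $C^1$, with derivative at most $C/\{u(1-u)\}$. By (A.1), multipliers act boundedly on $\mathbb H^p$. By A1 and A2, $v(x,u)=xq_0(u)/q(x,u)$ is a multiplier, uniformly in $x$. We give $\mathcal D$ the norm $\|h/q_0\|_{\mathbb H}$.

### Two lemmas

Let $\mathbb C(t)=P(U_1\le t_1,\dots,U_n\le t_n\mid X)$.

**Lemma 1.** *Given $X$, the operator $\mathcal L:\mathbb H^n\to L^2$ is bounded, uniformly in $X$. For $t\in(0,1]^n$,*

$$E\{\mathcal L(g)I(U\le t)\mid X\}=-\sum_{k:\,t_k<1}g_k(t_k)\,\partial_k\mathbb C(t).\tag{A.2}$$

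*In particular, $E\{\mathcal L(g)\mid X\}=0$ and $E\{\mathcal L(g)S_k(u)\mid X\}=g_k(u)$. If $t,t'\in[\varepsilon,1-\varepsilon]^n$ and $|t'-t|\le\varepsilon^2/4$, then*

$$|\mathbb C(t')-\mathbb C(t)-\nabla\mathbb C(t)^T(t'-t)|\le C\varepsilon^{-1}|t'-t|^{3/2}.\tag{A.3}$$

*Proof.* Boundedness follows from A3 and (A.1). The Cauchy–Schwarz inequality gives $\int|\partial_kc|\,du_{-k}\le C/\{u_k(1-u_k)\}$. Hence $\partial_k\mathbb C$ exists, lies in $[0,1]$, and is locally Lipschitz in $t_k$ with this constant. For smooth compactly supported $g_k$, integrating $c\,\mathcal L(g)=-\sum_k\partial_k(g_kc)$ over the orthant gives (A.2). The general case follows by continuity.

On $[\varepsilon,1-\varepsilon]^n$, the derivative $\partial_k\mathbb C$ differs from its difference quotient with step $\Delta\le\varepsilon/2$ by at most $C\Delta/\varepsilon$. That quotient has Lipschitz constant $C/\Delta$, because copulas are Lipschitz. Taking $\Delta=|t'-t|^{1/2}$ shows that $\nabla\mathbb C$ is Hölder of order $1/2$ with constant $C/\varepsilon$. This gives (A.3). □

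**Lemma 2.** *The operator $(T\zeta)(u)=E(\zeta\psi_u)$ is bounded from $L^2$ to $\mathcal D$, and $T\Pi_rs_h=h$. Hence $\mathcal R_r=\{\Pi_rs_h:h\in\mathcal D\}$ is closed. The componentwise projection $\psi^*$ of $\psi_\tau$ onto $\mathcal R_r$ satisfies $E(\psi^*s_h)=h(\tau)$ and $E(\psi^*\psi^{*T})=\Sigma_r$.*

*Proof.* We have $T\zeta/q_0=(q_0D)^{-1}w$, where $w(u)=\sum_kE\{\zeta x_kS_k(u)\}$. The function $w$ vanishes at 0 and 1, and

$$w'(u)=\sum_k\{E(\zeta x_k)-E(\zeta x_k\mid U_k=u)\},$$

so $\|w\|_{\mathbb H}\le C\|\zeta\|$. The matrix $q_0D$ is a multiplier and is at least $K^{-1}E(X^TX)$, so its inverse is a multiplier. Thus $T$ is bounded.

By Lemma 1, $h\mapsto s_h$ is bounded and $E(\psi_us_h)=h(u)$. The components of $\psi_u$ lie in $\mathcal H_r$, so $T\Pi_rs_h=h$. Therefore $\|\Pi_rs_h\|$ is equivalent to the norm of $h$, and $\mathcal R_r$ is closed. Finally,

$$h(\tau)=E(\psi_\tau\Pi_rs_h)=E(\psi^*\Pi_rs_h)=E(\psi^*s_h),$$

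so the supremum in (3) equals $\|\lambda^T\psi^*\|^2$. □

### Proofs of Theorems 1 and 2

**Proof of Theorem 1.** *Nuisance scores.* Along a path for the law of $(X,U)$, each generator of $\mathcal H_r$ is bounded and has mean $O(t^2)$. The score of the path is therefore orthogonal to $\mathcal H_r$.

Conversely, let $b\in L^2$ satisfy $E(b\mid X)=0$ and $b\perp\mathcal H_r$. Then $E(b\mid X,U_k)=0$ for every $k$. When $r=2$, $b$ is also a function of $U$ alone. These are the familiar scores for a law with fixed margins (Bickel et al., 1991). We construct a path with score $b$ by the rounding device of Altschuler et al. (2017).

Condition on $X$, and put $\tilde c=c(1+tb)_+$ and $\eta=E\{(1+tb)_-\mid X\}$. The margins $p_k$ of $\tilde c$ satisfy $p_k\ge1$ and $\int(p_k-1)=\eta$. Thus $c'=\tilde c/\prod_kp_k(u_k)$ has margins $p_k'\le1$, and

$$\int(\tilde c-c')\le\sum_k\int\tilde c\,(1-1/p_k)=n\eta.$$

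Let $d=1-\int c'\le n\eta$, and define

$$c_t=c'+d^{1-n}\prod_k\{1-p'_k(u_k)\},$$

omitting the last term if $d=0$. This is a copula density, and it is free of $X$ when $r=2$. Moreover,

$$E\int|c_t-\tilde c|\le2nE\eta\le2nt^2E\{b^2I(|tb|>1)\}=o(t^2).$$

Since $|(1+s)_+^{1/2}-1|\le|s|$, dominated convergence now gives $\sqrt{c_t}=\sqrt c\,(1+tb/2)+o(t)$ in $L^2(P_X\otimes du)$.

*Scores for $\beta$.* Let $h$ be smooth with compact support. For small $t$, define $\chi_t(x,\cdot)$ by

$$x^T(\beta+th)\{\chi_t(x,u)\}=x^T\beta(u).$$

It is a diffeomorphism of $(0,1)$ and equals the identity outside a compact interval. It is $C^2$ in $(t,u)$, with derivatives bounded uniformly in $x$, and $\partial_t\chi_t=-x^Th/q$ at $t=0$.

Express the data through the ranks computed from the unperturbed $\beta$. This changes a root density $\varrho$ by a product of $n$ unitary operators, each strongly continuous in $t$. The $k$th replaces $u_k$ by $\chi_t(x_k,u_k)$ and multiplies by $(\partial_u\chi_t)^{1/2}$. Its derivative at $t=0$, applied to $\varrho$, is $-g_k\partial_k\varrho-g_k'\varrho/2$. This is immediate for smooth $\varrho$. It extends to $\varrho=\sqrt c$ by approximation, because the difference quotients are bounded in $L^2$ by a multiple of the norms of $\varrho$ and $\partial_k\varrho$ over a compact range of $u_k$. A combined path with nuisance score $b$ is therefore differentiable in quadratic mean, with score $s_h+b$.

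*Conclusion.* Along this path, $\beta(\tau)$ has derivative $h(\tau)=E\{\psi^*(s_h+b)\}$. The scores with $E(b\mid X)=0$ form a linear space. Taking $b=\Pi_rs_h-s_h$ shows that its closure contains $\mathcal R_r$, and hence the components of $\psi^*$. So $\psi^*$ is the efficient influence function, and the convolution theorem (van der Vaart, 1998, Theorem 25.20) gives the first claim.

An influence function $\psi$ of the form (2) has components in $\mathcal H_1$, and Lemma 1 gives $E(\psi\,\Pi_1s_h)=h(\tau)$. The Cauchy–Schwarz inequality yields $\Sigma_1\preceq\mathrm{cov}(\psi)$. The last claim follows from $\mathcal H_1\subset\mathcal H_2$. □

**Proof of Theorem 2.** Let $\theta^0_u=\beta(u)$. Let $m^0(\theta)$ be $m(\theta)$ with $\bar a_j$ and $\bar J_t(\theta)$ replaced by $Ea_j$ and $\mathbb C(t)$, and write $m^0=m^0(\theta^0)$. The symbol $\tilde O(r_N)$ means $O_p(r_NN^\varepsilon)$ for every $\varepsilon>0$. All dimensions are at most $L^C$, so sums over coordinates do not affect such bounds.

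*Derivatives of the moments.* By A2, the functions $q$, $1/q$ and $|\partial_uq|$ are at most $L^C$ on $[1/(4L),1-1/(4L)]$. On the ball $\mathcal B=\{|\theta-\theta^0|\le N^{-2/5}\}$, the event $y_k\le x_k^T\theta_u$ is therefore the event

$$U_k\le u+\frac{x_k^T(\theta_u-\theta_u^0)}{q(x_k,u)}+O(L^C|\theta-\theta^0|^2),\tag{A.4}$$

where the right side depends on the data only through $x_k$. Together with (A.3), this gives

$$Em^0(\theta)=G(\theta-\theta^0)+O(L^C|\theta-\theta^0|^{3/2})$$

for a matrix $G=(G_u)$ of norm at most $L^C$. Comparing (A.4) with (A.2) gives

$$E(m^0s_h)=-\sum_uG_uh(u),\qquad h\in\mathcal D.\tag{A.5}$$

*The population regression.* Put $\tilde m=m^0+\sum_uG_u\psi_u$. Its entries lie in $\mathcal H_r$, and an entry does not change when $L$ increases. For $\zeta\in\mathcal H_r$, equation (A.5) with $h=T\zeta$ gives

$$E(\tilde m\zeta)=E\{m^0(\zeta-\Pi_rs_{T\zeta})\}.$$

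The entries of $m^0$, over all $L$, span a dense subspace of $\mathcal H_r$. Indeed, $S_k(u)$ is continuous in $L^2$, the $a_j$ have dense span, and indicators of dyadic orthants have dense span among functions of $U$.

Hence $\zeta$ is orthogonal to all entries of $\tilde m$ if and only if $\zeta=\Pi_rs_{T\zeta}$. By Lemma 2, this is equivalent to $\zeta\in\mathcal R_r$. The closed span of the entries of $\tilde m$ is thus $\mathcal H_r\ominus\mathcal R_r$, and the residual of $\psi_\tau$ from this span is $\psi^*$.

Let $B_L=E(\psi_\tau\tilde m^T)\{E(\tilde m\tilde m^T)+L^{-1}I\}^{-1}$. Its $j$th row minimizes $\|\psi_{\tau,j}-b^T\tilde m\|^2+|b|^2/L$. Comparison with fixed finite combinations shows that this minimum tends to $\|\psi_j^*\|^2$. By Pythagoras' theorem,

$$\psi_\tau-B_L\tilde m\to\psi^*\quad\text{in }L^2.\tag{A.6}$$

*Uniform expansions.* For each entry, the increments $m^0(\theta)-m^0$ over $\mathcal B$ form a VC-subgraph class whose index is bounded in terms of $n$ and $p$. By (A.4), an envelope is

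$$\mathcal E=C\sum_{k,u}I(|U_k-u|\le L^CN^{-2/5}),\qquad\|\mathcal E\|\le L^CN^{-1/5}.$$

For such a class, $E\sup|\mathbb P_N-E|\le CN^{-1/2}\|\mathcal E\|$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). Sample centering contributes $(\bar a_j-Ea_j)\{\bar J_t(\theta)-\mathbb C(t)\}=\tilde O(N^{-9/10})$. The same argument applies to $\ell_u$. Uniformly on $\mathcal B$, therefore,

$$\begin{aligned}\bar m(\theta)&=\mathbb P_Nm^0+G(\theta-\theta^0)+\tilde O(N^{-3/5}),\\ \bar\ell_u(\theta_u)&=D(u)\{\mathbb P_N\psi_u-(\theta_u-\theta_u^0)\}+\tilde O(N^{-3/5}).\end{aligned}\tag{A.7}$$

The eigenvalues of $D(u)$ are at least $L^{-C}$, and $\mathbb P_N\psi_u=\tilde O(N^{-1/2})$. Fix $0<\varepsilon<1/10$. With probability tending to one, $(\theta_u-\theta_u^0)^T\bar\ell_u(\theta_u)<0$ on the sphere of radius $N^{-1/2+\varepsilon}$ about $\theta_u^0$, for all $u\in\mathcal G$. Since $-\bar\ell_u$ is a subgradient of the convex check loss, $\hat\theta-\theta^0=\tilde O(N^{-1/2})$.

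Given the covariates, the responses have a joint density. Almost surely, then, at most $p$ residuals vanish at $\hat\theta_u$, and $\bar\ell_u(\hat\theta_u)=O(1/N)$. Now (A.7) gives

$$\hat\theta_u-\theta_u^0=\mathbb P_N\psi_u+\tilde O(N^{-3/5}),\qquad\bar m(\hat\theta)=\mathbb P_N\tilde m+\tilde O(N^{-3/5}).$$

*Estimated coefficients.* Insert (A.7) into Step 2. The region $|Z|>N^{1/20}$ contributes an exponentially small amount, so $\hat G-G$ and $\hat D_u-D(u)$ are $\tilde O(N^{-1/10})$. Using the envelope again,

$$\mathbb P_N|\hat m-\tilde m|^2+\mathbb P_N|\hat\psi_\tau-\psi_\tau|^2=\tilde O(N^{-1/5}).$$

The sample moments in Step 4 are thus within $\tilde O(N^{-1/10})$ of the population moments of $\psi_\tau$ and $\tilde m$. The ridge inverses have norm at most $L$, so $\hat B-B_L=\tilde O(N^{-1/10})$. Consequently,

$$\hat\beta-\beta(\tau)=\mathbb P_N(\psi_\tau-B_L\tilde m)+\tilde O(N^{-3/5})=\mathbb P_N\psi^*+o_p(N^{-1/2}),$$

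by (A.6). The same bounds give $\hat\Sigma\to E(\psi^*\psi^{*T})$ in probability. Normality follows from the central limit theorem. Regularity follows from Le Cam's third lemma and the identity $E\{\psi^*(s_h+b)\}=h(\tau)$. □

### Proofs of Theorems 3–5

Let $\mathcal A$ be the closed span of the $S_k(u)$, which is the closure of the centered additive functions of $U$. Let $\Pi_{\mathcal A}$ be the projection onto it. When $U$ and $X$ are independent and $Eb(U)=0$, the definitions give

$$\Pi_1\{a(X)b(U)\}=a\,\Pi_{\mathcal A}b,\qquad\Pi_2\{a(X)b(U)\}=(Ea)\,\Pi_{\mathcal A}b+(a-Ea)\,b.\tag{A.8}$$

**Proof of Theorem 3.** After a linear change of covariates, assume $\Sigma_z=I$. Let $\mathcal L^{(k)}g$ denote $\mathcal L$ with $g$ in position $k$ and zeros elsewhere. Since $E(\partial_k\log c\mid U_k)=0$,

$$\sum_k\|\mathcal L^{(k)}g\|^2=n\int(g'^2+\bar Ig^2).$$

For $h=q_0(\eta_0,\dots,\eta_{p-1})^T$, the score is $s_h=\mathcal L_n\eta_0+\sum_k\sum_{j\ge1}z_{kj}\mathcal L^{(k)}\eta_j$. By (A.8),

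$$\|\Pi_2s_h\|^2=\|\Pi_{\mathcal A}\mathcal L_n\eta_0\|^2+n\sum_{j\ge1}\int(\eta_j'^2+\bar I\eta_j^2),$$

and (3) gives the formula.

The supremum defining $\omega$ is attained, because its denominator is the square of an equivalent Hilbert norm. If $\omega(\tau)=\tau(1-\tau)$, a maximizer satisfies $\int\bar Ig^2=0$ and gives equality in the first part of (A.1). It is then a tent function with its vertex at $\tau$, and has no interior zero. Hence $\bar I=0$ almost everywhere, and $c\equiv1$. □

**Proof of Theorem 4.** The common function space contains the constants, obtained with $b=\beta'(u)$. Choose an orthonormal basis $e=(e_1,\dots,e_p)^T$ with $e_1=1$, and write

$$x^Th(u)/q(x,u)=\sum_je_j(x)g_j(u).$$

Then $(g_j)=\Xi h/q_0$, where $\Xi(u)=E\{e(x)v(x,u)^T\}$ and $\Xi^T\Xi=E(vv^T)\succeq K^{-2}E(xx^T)$. Both $\Xi$ and $\Xi^{-1}$ are multipliers, so $(g_j)$ ranges over all of $\mathbb H^p$. Also,

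$$h(\tau)=\sum_jb_jg_j(\tau),\qquad b_j=\Omega^{-1}E\{xe_j(x)/q(x,\tau)\},$$

with $b_1=\beta'(\tau)$ and $\sum_jb_jb_j^T=\Omega^{-1}$. Since $s_h=\sum_je_j\mathcal L_ng_j$, equation (A.8) gives

$$\|\Pi_1s_h\|^2=\sum_j\|\Pi_{\mathcal A}\mathcal L_ng_j\|^2,\qquad\|\Pi_2s_h\|^2=\|\Pi_{\mathcal A}\mathcal L_ng_1\|^2+\sum_{j\ge2}\|\mathcal L_ng_j\|^2.$$

With a known copula, the information is $\|s_h\|^2=\sum_j\|\mathcal L_ng_j\|^2$. All three formulas therefore follow once we show that $\sup_gg(\tau)^2/\|\Pi_{\mathcal A}\mathcal L_ng\|^2=d_n$.

Put $S_+(u)=n^{-1}\sum_kS_k(u)$, so that $\|S_+(\tau)\|^2=d_n$. The identity $g(\tau)=E\{S_+(\tau)\Pi_{\mathcal A}\mathcal L_ng\}$ bounds the supremum by $d_n$. Now take $g(u)=E\{S_+(\tau)S_1(u)\}$, which lies in $\mathbb H$. By exchangeability and Lemma 1, $\mathcal L_ng-S_+(\tau)$ is orthogonal to every $S_k(u)$. Thus $\Pi_{\mathcal A}\mathcal L_ng=S_+(\tau)$, and equality holds.

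For the last claim, Lemma 1 gives $E(\mathcal L_ng\mid U_1)=-g'(U_1)$, so

$$\|g\|_{\mathbb H}\le\|\mathcal L_ng\|.\tag{A.9}$$

Hence $\mathcal L_n\mathbb H$ is closed, and $\kappa_n(u)$ is the squared norm of the projection of $S_+(u)$ onto it. In particular, $\kappa_n\le d_n$, and both are continuous.

Suppose they agree at all levels. Then every $S_+(u)$ lies in $\mathcal L_n\mathbb H$. No nonzero element of this space is orthogonal to all of them, so they span it, and $\mathcal L_n\mathbb H\subset\mathcal A$. Since $c$ is bounded below on compact cubes, $\mathcal L_ng$ is an additive function for every smooth compactly supported $g$.

Choose $g$ supported in a short interval $J$ around $u_1$, with $g(u_1)=1$. When $u_2,\dots,u_n\notin J$, we have $\mathcal L_ng=-g'(u_1)-\partial_1\log c$. The value becomes zero if the first coordinate is also moved out of $J$. By additivity, $\partial_1\log c$ is the same for all such $u_2,\dots,u_n$. Shrinking $J$ and using continuity shows that it depends on $u_1$ only. By exchangeability $c$ is a product, so $c\equiv1$. □

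**Proof of Theorem 5.** As functions of $u=\Phi(s)$, the $\phi(s)H_j(s)$ form an orthogonal basis of $\mathbb H$, with derivatives $-\sqrt{j+1}H_{j+1}(s)$. Every $h\in\mathcal D$ can therefore be written as $\sum_{j\ge0}b_jH_j(s)$. The score of the $j$th term is $s_j(Xb_j)$, where

$$s_j(t)=\sum_kt_k\{H_j(\epsilon_k)(R^{-1}\epsilon)_k-H_j'(\epsilon_k)\}.$$

For a polynomial $\varphi$, Gaussian integration by parts gives $E\{s_j(t)\varphi(\epsilon)\}=\sum_kt_kE\{H_j(\epsilon_k)\partial_k\varphi\}$. We also have

$$E\{(R^{-1}\epsilon)_k\mid\epsilon_k\}=\epsilon_k,\qquad sH_l'-H_l''=lH_l,\qquad E\{H_j(\epsilon_k)H_l(\epsilon_{k'})\}=I(j=l)R_{kk'}^j.$$

It follows that

$$E\{s_j(t)s_l(t')\}=I(j=l)\,t^TM_j^*t',\qquad E\{s_j(t)H_{l+1}(\epsilon_k)\}=I(j=l)\sqrt{j+1}\,t_k.$$

Thus $\Pi_{\mathcal A}s_j(t)$ lies in the span of $H_{j+1}(\epsilon_1),\dots,H_{j+1}(\epsilon_n)$ and has squared norm $t^TM_jt$. By (A.8), the information in either model is a sum over $j$ of quadratic forms in $b_j$, with the matrices shown in braces in the theorem. Since $h(\tau)=\sum_jH_j(\xi)b_j$, maximizing (3) gives both series.

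Fiedler's inequality states that $R^{-1}\circ R\succeq I$ (Horn and Johnson, 2013, Chapter 7). Taking the entrywise product with $R^{\circ(j-1)}$ preserves the order, so $M_j^*\succeq(j+1)I$ for $j\ge1$. When $EX_z=0$, the information matrices for Model 2 are block diagonal. Finally, Parseval's identity for $S_1(\tau)$ gives $\sum_jH_j(\xi)^2/(j+1)=v_\tau$, and (5) follows. □

### Proof of Theorem 6

*(a)* Taking $t_{n+1}=1$ in (A.2) gives $E(\mathcal L_{n+1}g\mid U_1,\dots,U_n)=\mathcal L_ng$. So $\|\mathcal L_ng\|$ increases with $n$, and $\kappa_n(\tau)$ decreases to a limit $\kappa$ that is at least the stated supremum.

If $\kappa>0$, choose $g_n$ with $g_n(\tau)=1$ and $\|\mathcal L_ng_n\|^2=1/\kappa_n(\tau)$. By (A.9), a subsequence converges weakly in $\mathbb H$ to some $g$ with $g(\tau)=1$. For each $l$, weak lower semicontinuity gives $\|\mathcal L_lg\|^2\le1/\kappa$. Hence $\mathcal J(g)\le1/\kappa$, which proves (a).

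*An inequality for one-factor models.* Under A4, $\sqrt c$ is the $L^2$ norm over $\alpha$ of $\prod_kf(u_k\mid\alpha)^{1/2}$. The derivative of a norm is at most the norm of the derivative, so A3 holds for every $n$.

For smooth compactly supported $g$, put $\sigma_k=-\{\partial_u(gf)/f\}(U_k\mid\alpha)$. Given $\alpha$, these variables are independent and centered, and

$$E\{\sigma_kI(U_k\le u)\mid\alpha\}=-g(u)f(u\mid\alpha).$$

Integration against smooth test functions shows that $\mathcal L_ng=E(\sum_k\sigma_k\mid U)$. By A4 and (A.1), $\|\sum_k\sigma_k\|\le C\sqrt n\,\|g\|_{\mathbb H}$. Fixing one $g$ with $g(\tau)=1$ gives $\kappa_n(\tau)\ge1/(Cn)$.

Now fix a second level $u$. Let $P=(F(\tau\mid\alpha),F(u\mid\alpha))$, and let $\hat P$ contain the fractions of $U_1,\dots,U_n$ below $\tau$ and $u$. For $\varphi\in C^2([0,1]^2)$,

$$\varphi(\hat P)=\varphi(P)+\nabla\varphi(P)^T(\hat P-P)+r_n,\qquad\|r_n\|=O(1/n).$$

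Multiplying by $\sum_k\sigma_k$ and taking expectations gives

$$E\{\varphi(\hat P)\mathcal L_ng\}=-\Delta_\varphi(g)+O(n^{-1/2})\|g\|_{\mathbb H},$$

where

$$\Delta_\varphi(g)=g(\tau)E\{\partial_1\varphi(P)f(\tau\mid\alpha)\}+g(u)E\{\partial_2\varphi(P)f(u\mid\alpha)\}.$$

The Cauchy–Schwarz inequality and (A.9) then yield

$$|\Delta_\varphi(g)|\le\{\|\varphi(P)\|+C_\varphi n^{-1/2}\}\,\|\mathcal L_ng\|.\tag{A.10}$$

By continuity, this holds for all $g\in\mathbb H$.

*(b)* The map $\alpha\mapsto F(\tau\mid\alpha)$ is a $C^2$ diffeomorphism onto an open interval $O'$. Hence $P_2=\Psi(P_1)$ for a $C^2$ function $\Psi$. Take $\varphi(s,t)=w(s)\{t-\Psi(s)\}$, with $w$ smooth and compactly supported in $O'$. Then $\varphi(P)=0$, and

$$\Delta_\varphi(g)=-g(\tau)E\{w(P_1)\Psi'(P_1)f(\tau\mid\alpha)\}+g(u)E\{w(P_1)f(u\mid\alpha)\}.$$

Put $r(u,\alpha)=-\partial_\alpha F/\partial_uF>0$, so that

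$$\frac{\Psi'(P_1)f(\tau\mid\alpha)}{f(u\mid\alpha)}=\frac{r(u,\alpha)}{r(\tau,\alpha)}.$$

Suppose that, for some $u$, this ratio is not constant in $\alpha$. The two expectations in $\Delta_\varphi$ are then linearly independent functionals of $w$. Choose $w$ to make the first equal to one and the second zero. Then (A.10) gives $|g(\tau)|\le Cn^{-1/2}\|\mathcal L_ng\|$, so $\kappa_n(\tau)\le C/n$.

It remains to show that the other possibility implies (6). In that case $r(u,\alpha)=g_0(u)r(\tau,\alpha)$ for a positive $C^1$ function $g_0$. Define $A'=1/g_0$ and $\mu'=r(\tau,\cdot)$. In the coordinates $(A,\mu)$, which range over a rectangle, $\partial_AF+\partial_\mu F=0$. Hence $F=F_e(A-\mu)$, where $F_e$ is $C^2$, has a positive derivative and takes values in $(0,1)$.

If $A(0+)$ were finite, then $A(0+)-\mu(\alpha)$ would be interior to the domain of $F_e$, contradicting $F(0+\mid\alpha)=0$. The same argument applies at $u=1$. So $A$ and $F_e$ are onto, and (6) holds.

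*(c)* We use the formula $I_\mu=\sup_w\{Ew'(\mu)\}^2/Ew(\mu)^2$, taken over smooth compactly supported $w$. It is finite exactly when $\mu=\mu(\alpha)$ has an absolutely continuous density with a square-integrable location score $\sigma$, and then $I_\mu=E\sigma^2$ (Huber, 1981, Section 4.4).

Apply (A.10) with $\varphi(s,t)=w\{A(\tau)-F_e^{-1}(s)\}$. Then $\varphi(P)=w(\mu)$ and $\Delta_\varphi(g)=-g(\tau)A'(\tau)Ew'(\mu)$. Letting $n\to\infty$ and then optimizing over $w$ gives

$$\lim_n\kappa_n(\tau)\le1/\{A'(\tau)^2I_\mu\}.$$

For the reverse inequality, assume $I_\mu<\infty$ and put $g_0=1/A'$. Integration by parts in $\mu$ gives

$$E\{\sigma S_1(u)\}=EF_e'\{A(u)-\mu\}=g_0(u)\,Ef(u\mid\alpha).$$

Since $Ef(u\mid\alpha)=1$ for almost every $u$, continuity gives $g_0(u)=E\{\sigma S_1(u)\}$ for all $u$. Hence $g_0\in\mathbb H$. For a smooth compactly supported $\varphi$ on $(0,1)^n$, the representation $U_k=A^{-1}(\mu+e_k)$ gives

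$$E\{\varphi(U)\mathcal L_ng_0\}=E\sum_kg_0(U_k)\,\partial_k\varphi(U)=E\{\sigma\varphi(U)\}.$$

Thus $\mathcal L_ng_0=E(\sigma\mid U)$, and $\kappa_n(\tau)\ge g_0(\tau)^2/I_\mu$ for every $n$. □
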